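\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\df}{\mathrel{:\!\!-}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\lead}[1]{\smallskip\noindent\textbf{#1.}}

\title{A Short Proof of a Corrected Responsibility Dichotomy\\ for Conjunctive Queries without Self-Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The responsibility of a tuple for a query answer is determined by the number of other tuples that must be deleted before the answer depends on it. Meliou, Gatterbauer, Moore, and Suciu stated that, for every conjunctive query without self-joins whose relations are each fully endogenous or fully exogenous, computing responsibility is either in PTIME or NP-hard. Their criterion, weak linearity, was later found to admit some hard queries. We give a short proof of the dichotomy for this entire class of queries, with an explicit criterion: a query is NP-hard if it has a \emph{live triad}, and is in PTIME otherwise. The hard side is one direct reduction from vertex cover. The easy side is a minimum-cut algorithm that rests on two elementary lemmas. We also recover the correct half of the original criterion: every such query that is not weakly linear is NP-hard.
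\end{abstract}

\section{Introduction}

A user who is puzzled by a query answer wants to know which input tuples are most to blame. Building on the theory of actual causes \cite{HP,CH}, Meliou et al.\ \cite{MGMS} proposed to rank tuples by \emph{responsibility}. One deletes as few tuples as possible, called a \emph{contingency}, so that the answer survives but now depends on the tuple of interest. Only \emph{endogenous} tuples may be deleted.

\begin{example}[Responsibility]\label{ex:intro}
Let $q \df R(x,y),S(y)$, with $R=\{(1,1),(2,1),(3,2)\}$ and $S=\{1,2\}$, both endogenous. A smallest contingency for $t=R(1,1)$ is $\{R(2,1),S(2)\}$, so $t$ has responsibility $1/(1+2)$. Deleting $S(1)$ would destroy every derivation that uses $R(2,1)$. Still, we cannot exchange $R(2,1)$ for $S(1)$, because $t$ needs $S(1)$.
\end{example}

The main theorem of \cite{MGMS}, their Corollary~4.14, is a dichotomy for conjunctive queries without self-joins in which each relation is fully endogenous or fully exogenous. It asserts that \emph{weakly linear} queries are in PTIME and that all others are NP-hard. The first assertion relies on the exchange that fails in Example~\ref{ex:intro}, and it is false unless $\mathrm{P}=\mathrm{NP}$. Indeed, Freire et al.\ \cite{FGIM} showed that the weakly linear query
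\[
q_{\mathrm{rats}} \df A(x),R(x,y),S(y,z),T(z,x)
\]
is NP-hard, and they revised the classification using \emph{triads}. A proof of the dichotomy must therefore change the criterion. We prove the dichotomy for all the queries considered in \cite[Corollary~4.14]{MGMS}, and we prove its hardness assertion as originally stated. Figure~\ref{fig:results} summarizes the outcome.

\begin{figure}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
\textbf{Responsibility} & \emph{weakly linear} & \emph{not weakly linear}\\
\hline
\emph{no live triad} & PTIME & does not occur\\
\hline
\emph{live triad} & NP-hard & NP-hard\\
\hline
\end{tabular}
\caption{Data complexity for conjunctive queries without self-joins, when each relation is fully endogenous or fully exogenous.}
\label{fig:results}
\end{figure}

The proofs in \cite{MGMS,FGIM} establish hardness separately for three special queries, transfer it to other queries, and transform the remaining queries into linear ones. Our proof of the dichotomy needs no special queries and never transforms the query. It has two parts.

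(1) \emph{A five-row gadget.} Given a live triad, we encode each edge of a graph by five witnesses, read off from one of two small tables. The smallest contingency then has size twice the number of edges plus the size of a minimum vertex cover.

(2) \emph{Classes of atoms.} Once we fix the witness that is to survive, the problem splits along a partition of the endogenous atoms. If there is no live triad, then no part contains any triad, and a minimum cut solves each part.

The only outside results we use are the NP-hardness of vertex cover \cite{Karp} and the polynomial-time computability of minimum cuts \cite{FF}.

\lead{Contributions and outline} For the queries of Figure~\ref{fig:results}:
\begin{itemize}
\item We define live triads (Section~\ref{sec:defs}).
\item We prove that queries with a live triad are NP-hard and that all others are in PTIME (Section~\ref{sec:complexity}).
\item We show that queries that are not weakly linear have a live triad (Section~\ref{sec:complexity}).
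\end{itemize}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusions} concludes. The appendix contains the complete proofs.

\section{Query Responsibility and Triads}\label{sec:defs}

Throughout, $q$ is a Boolean conjunctive query in which no relation name repeats, and each atom is either endogenous or exogenous. As in \cite{MGMS}, an answer to a non-Boolean query is handled by substituting it for the head variables. In examples, exogenous atoms carry the superscript $\mathrm{x}$. A database $D$ is a set of tuples, and $D^{\mathrm n}$ is the set of tuples in endogenous relations. A \emph{witness} is a valuation $\theta$ of the variables such that $\theta(g)\in D$ for every atom $g$. It \emph{uses} the tuples $\theta(g)$, and a set of tuples \emph{hits} $\theta$ if it contains one of them.

\begin{definition}[Responsibility \cite{MGMS}]
A \emph{contingency} for $t\in D^{\mathrm n}$ is a set $\Gamma\subseteq D^{\mathrm n}$ such that $q$ is true on $D-\Gamma$ and false on $D-\Gamma-\{t\}$. The \emph{responsibility} of $t$ is $\rho_t=1/(1+\min_\Gamma|\Gamma|)$, or $0$ if $t$ has no contingency.
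\end{definition}

Thus a contingency hits all witnesses that do not use $t$ and spares some witness that does. We say that $q$ is \emph{in PTIME} if $\rho_t$ can be computed from $(D,t)$ in polynomial time. It is \emph{NP-hard} if deciding $\rho_t>v$ from $(D,t,v)$ is NP-hard.

In set notation, an atom stands for its set of variables. Let $G$ be the graph on the variables of $q$ in which two variables are adjacent if they occur together in an atom, of either kind. A set of variables is \emph{connected} if it induces a nonempty connected subgraph of $G$. Every atom is a clique, which gives three facts.
\begin{itemize}
\item[(F1)] Two connected sets that meet the same atom have a connected union.
\item[(F2)] An atom that meets a component $C$ of $G-X$ lies in $C\cup X$.
\item[(F3)] Let witnesses $\theta,\theta'$ agree on $X$, and let $L$ be a union of components of $G-X$. By (F2), the valuation equal to $\theta$ on $L$ and to $\theta'$ elsewhere is a witness, and it uses only tuples of $\theta$ and $\theta'$.
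\end{itemize}

\begin{definition}[Live Triad]
Three endogenous atoms form a \emph{triad} \cite{FGIM} if any two of them are met by a connected set that avoids the third. The \emph{hinge} of the triad is the union of all endogenous atoms that are contained in at least two of the three. The triad is \emph{live} if some connected set meets all three atoms and avoids the hinge.
\end{definition}

No atom of a triad contains another. By (F1), a triad with an empty hinge is live.

\begin{example}[Triads]
The atoms $R(x,y),S(y,z),T(z,x)$ form a triad. In $q_{\mathrm{rats}}$ its hinge is $\{x\}$, and the connected set $\{y,z\}$ shows that it is live. If we also add $B(y)$, the hinge becomes $\{x,y\}$. It now covers $R$, so the triad is not live.
\end{example}

\section{Complexity of Responsibility}\label{sec:complexity}

We begin with the hard side.

\begin{theorem}[Hard Queries]\label{thm:hard}
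If $q$ has a live triad, then $q$ is NP-hard.
\end{theorem}

The reduction replaces each edge $uv$ of a graph by a chain of five witnesses. The first uses a tuple that represents $u$, and the last uses one that represents $v$. Hitting the chain costs two further tuples if one of these is deleted, and three otherwise.

For the easy side, fix a witness $\omega$ that is to survive, and consider a witness that differs from $\omega$ exactly on a set $K$ of variables. We may hit it only in an endogenous atom that meets $K$, and among these atoms the exchange of Example~\ref{ex:intro} is safe. This suggests the next definition.

\begin{definition}[Classes]
Let $\cE$ contain one endogenous atom for each variable set of an endogenous atom. For a set $K$ of variables, let $M(K)$ consist of the inclusion-minimal atoms among those of $\cE$ that meet $K$. The \emph{classes} of $q$ form the finest partition of $\cE$ in which $M(K)$ lies within one part for every connected $K$.
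\end{definition}

\begin{example}[PTIME Query]\label{ex:easy}
Consider
\[
q\df A(x),B(y),R(x,y,u),R'(x,y,v),E^{\mathrm x}(u,v),S(y,z),T(z,x).
\]
Its only triads are $\{R,S,T\}$ and $\{R',S,T\}$. Neither is live, because their hinge $\{x,y\}$ separates $z$ from $u$ and $v$. A connected set contains $x$ or $y$, or equals $\{z\}$, or lies in $\{u,v\}$. The classes are $\{A,B,S,T\}$ and $\{R,R'\}$, and neither contains a triad.
\end{example}

\begin{lemma}[Classes]\label{lem:classes}
If $q$ has no live triad, then no class contains a triad.
\end{lemma}

The second lemma is a form of Tucker's theorem on the consecutive-ones property \cite{Tucker}. We include a short proof.

\begin{lemma}[Linear Order]\label{lem:order}
A set of endogenous atoms that contains no triad can be ordered so that, for every connected set $K$, the atoms meeting $K$ are consecutive.
\end{lemma}

With each class ordered in this way, witnesses become paths in a network and contingencies become cuts.

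\begin{theorem}[Easy Queries]\label{thm:easy}
If no class of $q$ contains a triad, then $q$ is in PTIME.
\end{theorem}

\begin{corollary}[Responsibility Dichotomy]\label{cor:main}
Let $q$ be a conjunctive query without self-joins, each of whose relations is fully endogenous or fully exogenous.
\begin{itemize}
\item If $q$ has no live triad, then it is in PTIME.
\item If $q$ has a live triad, then it is NP-hard.
\end{itemize}
\end{corollary}

\begin{proof}
The first item follows from Lemma~\ref{lem:classes} and Theorem~\ref{thm:easy}. The second is Theorem~\ref{thm:hard}.
\end{proof}

\lead{The original criterion} The dichotomy is now complete, and it remains to compare it with the statement in \cite{MGMS}. There, a query is \emph{linear} if its atoms can be ordered so that each variable occupies consecutive atoms. It is \emph{weakly linear} if it can be made linear by repeating two operations. \emph{Dissociation} adds to an exogenous atom a variable of an atom that it meets. \emph{Domination} declares an endogenous atom exogenous when it contains another endogenous atom.

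\begin{proposition}[Weak Linearity]\label{prop:weak}
Let $q$ be as in Corollary~\ref{cor:main}.
\begin{itemize}
\item[(a)] If $q$ is not weakly linear, then it has a live triad, and so it is NP-hard.
\item[(b)] If dissociations alone make $q$ linear, then it has no triad, and so it is in PTIME.
\end{itemize}
\end{proposition}

Unless $\mathrm P=\mathrm{NP}$, the query $q_{\mathrm{rats}}$ shows that domination cannot be allowed in (b).

\section{Related Work}\label{sec:related}

\lead{Responsibility} The problem comes from Meliou et al.\ \cite{MGMS}, as does the plan of protecting one witness and computing a minimum cut. The closest work is that of Freire et al.\ \cite{FGIM}. They introduced triads and \emph{resilience}, the variant in which no witness has to survive, and they replaced domination by \emph{full domination}. Makhija and Gatterbauer \cite{MG23} refined this classification and treated it through linear programming.

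Our criterion appears to differ from that of \cite{FGIM}. As we recall their definition, a variable of an atom $F$ is solitary if it cannot reach another endogenous atom without passing through the other variables of $F$. The atom is fully dominated if each non-solitary variable lies in an atom properly contained in $F$, and a triad with no fully dominated atom is classified as hard. On that reading, the triad $\{R,S,T\}$ would classify Example~\ref{ex:easy} as hard, whereas Theorem~\ref{thm:easy} places it in PTIME. We have not rechecked this wording against the original, and none of our proofs depends on the comparison.

\lead{Hardness gadgets} Encoding the edges of a vertex cover instance by odd chains of witnesses is the method of \emph{independent join paths} \cite{FGIM20,MG23}, which \cite{MG23} also applies to responsibility. Makhija and Gatterbauer \cite{MG21} had earlier simplified the hardness proof for triads in the case of resilience. Choosing the value of a variable according to the triad atoms that contain it follows the embedding of the triangle query in \cite{FGIM}. We add a fourth coordinate for the hinge, which lets one argument cover all hard queries.

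\lead{Linear orders} Triads are the query counterpart of the asteroidal triples in Tucker's theorem \cite{Tucker}. The linear arrangement of the endogenous atoms of a triad-free query appears in \cite{FGIM,FGIM20}, so we claim no novelty for the statement of Lemma~\ref{lem:order}. We are not aware of earlier uses of live triads or of the partition into classes.

\section{Conclusions}\label{sec:conclusions}

For conjunctive queries without self-joins, with each relation fully endogenous or fully exogenous, live triads determine the complexity of responsibility. A live triad encodes vertex cover directly. Without one, the problem splits into triad-free classes and is solved by minimum cuts. Both arguments use the absence of self-joins.

\begin{thebibliography}{10}

\bibitem{CH} H.~Chockler and J.~Y. Halpern. Responsibility and blame: A structural-model approach. \emph{J. Artif. Intell. Res.}, 22:93--115, 2004.

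\bibitem{FF} L.~R. Ford and D.~R. Fulkerson. \emph{Flows in Networks}. Princeton University Press, 1962.

\bibitem{FGIM} C.~Freire, W.~Gatterbauer, N.~Immerman, and A.~Meliou. The complexity of resilience and responsibility for self-join-free conjunctive queries. \emph{PVLDB}, 9(3):180--191, 2015. Long version: arXiv:1507.00674.

\bibitem{FGIM20} C.~Freire, W.~Gatterbauer, N.~Immerman, and A.~Meliou. New results for the complexity of resilience for binary conjunctive queries with self-joins. In \emph{PODS}, 2020. arXiv:1907.01129.

\bibitem{HP} J.~Y. Halpern and J.~Pearl. Causes and explanations: A structural-model approach. Part I: Causes. \emph{Brit. J. Phil. Sci.}, 56:843--887, 2005.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103, 1972.

\bibitem{MG21} N.~Makhija and W.~Gatterbauer. Towards a dichotomy for minimally factorizing the provenance of self-join free conjunctive queries. arXiv:2105.14307, 2021.

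\bibitem{MG23} N.~Makhija and W.~Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. \emph{Proc. ACM Manag. Data}, 1(4), 2023. arXiv:2212.08898.

\bibitem{MGMS} A.~Meliou, W.~Gatterbauer, K.~F. Moore, and D.~Suciu. The complexity of causality and responsibility for query answers and non-answers. arXiv:1009.2021, 2010.

\bibitem{Tucker} A.~Tucker. A structure theorem for the consecutive 1's property. \emph{J. Combin. Theory Ser. B}, 12:153--162, 1972.

\end{thebibliography}

\appendix

\section{Nomenclature}

\begin{tabular}{ll}
\hline
$D$, $D^{\mathrm n}$ & database, and its endogenous tuples\\
$\Gamma$, $\rho_t$ & contingency, and responsibility of the tuple $t$\\
$G$ & graph on the variables of $q$\\
$Z$ & hinge of a triad\\
$\cE$ & endogenous atoms, one for each variable set\\
$M(K)$ & minimal atoms among those of $\cE$ that meet $K$\\
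$\omega$, $\Delta(\theta)$ & surviving witness, and the variables on which $\theta$ differs from it\\
\hline
\end{tabular}

\section{Hard Queries}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $g_1,g_2,g_3$ be a live triad with hinge $Z$, and write $g_4=Z$. Let $(V,E)$ be a simple graph without isolated vertices, whose smallest vertex cover has size $\tau$. We construct, in polynomial time, a database and a tuple $t$ whose smallest contingency has size $2|E|+\tau$. Then $\tau\le k$ if and only if $\rho_t>1/(2|E|+k+2)$.

\lead{Rows} There are two cases, and in each we name an endogenous atom $a$.
\begin{itemize}
\item[I.] Some endogenous atom $a$ is contained in exactly two atoms of the triad. Renumber so that these are $g_2$ and $g_3$.
\item[II.] There is no such atom. Then $Z\subseteq g_1\cap g_2\cap g_3$, and we put $a=g_3$.
\end{itemize}
The \emph{rows} are $\zero=(0,0,0,0)$ together with the following \emph{gadget} for each edge $e=uv$, oriented arbitrarily. The vertices, the symbols $e,e'$, and $0$ are all distinct.
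\[
\text{Case I:}\quad
\begin{array}{|cccc|}
\hline
u&e&0&e\\ 0&e&0&e\\ 0&0&0&e\\ 0&0&e&e\\ v&0&e&e\\
\hline
\end{array}
\qquad\qquad
\text{Case II:}\quad
\begin{array}{|cccc|}
\hline
u&u&e&0\\ e&u&e&0\\ e&v&e&0\\ e&v&e'&0\\ v&v&e'&0\\
\hline
\end{array}
\]
The first and last rows are the \emph{end rows} at $u$ and at $v$. The tables have three properties.
\begin{itemize}
\item[(P1)] Consecutive rows of a gadget differ in just one column, which is one of $1,2,3$.
\item[(P2)] No three rows of a gadget agree on two of the columns $1,2,3$.
\item[(P3)] If, for each $i\le 3$, a vector $c$ agrees with some row outside column $i$, then $c$ is a row.
\end{itemize}
The first two can be read off. For (P3) in Case~I, $c_4=0$ forces $c=\zero$, so let $c_4=e$. Then $c_1=u$ forces the first row and $c_1=v$ forces the last. If $c_1=0$, all three possible pairs $(c_2,c_3)$ give rows. In Case~II, $c_3=0$ forces $c=\zero$, and $c_3=e'$ forces one of the last two rows. If $c_3=e$, then $c_1\in\{u,e\}$ and $c_2\in\{u,v\}$. No row begins with $(u,v)$, so $c$ is one of the first three rows.

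\lead{The database} For a row $r$ and a variable $x$, define
\[
\theta_r(x)=(r_k)_{k\,:\,x\notin g_k}.
\]
Let $D$ consist of the tuples $\theta_r(h)$ for all rows $r$ and atoms $h$, and let $t=\theta_\zero(g_1)$. We identify the row $r$ with the witness $\theta_r$.

Say that $h$ \emph{sees} column $k$ if $h\not\subseteq g_k$. Two rows give the same $h$-tuple exactly when they agree on the columns that $h$ sees. For $i\le3$, the atom $g_i$ sees every column except $i$; it sees column $4$ because the triad is live. In particular, only the row $\zero$ uses $\theta_\zero(g_i)$.

The database may have witnesses that are not rows, but
\begin{equation}\label{eq:decode}
\text{every witness $\theta$ agrees on $g_1\cup g_2\cup g_3$ with some row.}
\end{equation}
To see this, note that adjacent variables take their values under $\theta$ from a common row. Hence the column-$k$ entry of $\theta(x)$ is constant as $x$ ranges over a connected set that avoids $g_k$. For $i\le 3$, choose a row $r^i$ that uses $\theta(g_i)$. By the definition of a triad, $r^i$ and $r^j$ agree in column $k$ whenever $\{i,j,k\}=\{1,2,3\}$. Since the triad is live, all three agree in column $4$. So one vector $c$ agrees with each $r^i$ outside column $i$. By (P3) it is a row, which proves \eqref{eq:decode}.

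\lead{From a cover to a contingency} The atom $a$ sees only column $1$ in Case~I, and columns $1,2,4$ in Case~II. So all end rows at a vertex use the same $a$-tuple. Delete this tuple for every vertex of a smallest cover. Each gadget has at most four rows left, and they are consecutive. By (P1), we can hit them with two of their tuples in $g_1,g_2,g_3$. We have deleted at most $2|E|+\tau$ tuples, hit every nonzero row, and spared $\zero$. All deletions are in atoms contained in $g_1\cup g_2\cup g_3$, so by \eqref{eq:decode} every surviving witness uses $t$. The deleted set is a contingency.

\lead{From a contingency to a cover} Let $\Gamma$ be a contingency. It hits every nonzero row. It also spares a witness that uses $t$, and by \eqref{eq:decode} that witness agrees with $\zero$ on $Z$. Hence $\theta_\zero(h)\notin\Gamma$ whenever $h\subseteq Z$.

Consider $\theta_r(h)\in\Gamma$, where $r$ is in the gadget of $e$. If $h$ sees column $1$ and $r_1$ is a vertex, we \emph{charge} the tuple to that vertex; the only rows using it are end rows at that vertex. Otherwise, at most two rows use the tuple, and they lie in the gadget of $e$:
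\begin{itemize}
\item If $h\not\subseteq Z$, then $h$ sees column $4$ and, by the definition of the hinge, at least two other columns. It sees an entry $e$ or $e'$ of $r$, namely in column $4$ in Case~I, and in column $3$ or $1$ in Case~II. Now apply (P2).
\item If $h\subseteq Z$, then $\theta_r(h)\ne\theta_\zero(h)$, so $h$ sees a nonzero entry of $r$. In Case~II such an atom sees nothing. So we are in Case~I, and the entry is $e$ in column $2$ or $3$. Only two rows have that entry in that column.
\end{itemize}
Let $U$ be the set of charged vertices, and let $b$ be the number of edges with no endpoint in $U$. Each gadget needs two uncharged tuples of its own to hit its three inner rows. If its edge has no endpoint in $U$, it needs three to hit all five rows. Adding an endpoint of each such edge to $U$ gives a vertex cover, so
\[
|\Gamma|\ \ge\ |U|+2|E|+b\ \ge\ 2|E|+\tau. \qedhere
\]
\end{proof}

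\section{Easy Queries}

\begin{proof}[Proof of Lemma~\ref{lem:classes}]
Call an endogenous atom \emph{irreducible} if it is not the union of the endogenous atoms properly contained in it. By induction on size, every endogenous atom is a union of irreducible ones.

Let $R,S,T$ be a triad with hinge $Z$. Each of the three meets at most one component of $G-Z$, and no component meets all three. So one of them, say $R$, is \emph{cut off}: it shares no component of $G-Z$ with either of the others. We first show that, in any triad with $R$ cut off,
\begin{equation}\label{eq:two}
Z=A\cup B\ \text{ for irreducible atoms } A\subseteq R\cap T,\ B\subseteq R\cap S\ \text{ with } A\not\subseteq S,\ B\not\subseteq T.
\end{equation}
Write $Z$ as the union of a minimal family of irreducible atoms, each contained in two of $R,S,T$. Each member has a private variable, lying in no other member. Also, $Z$ is a clique, since each of its variables lies in two of $R,S,T$. Three members would therefore form a live triad, with their private variables supplying all the required connected sets. So there are at most two members. Some connected set meets $R$ and $T$ and avoids $S$. As $R$ is cut off, this set meets a member $A$. Then $A\not\subseteq S$, and so $A\subseteq R\cap T$. Symmetrically we find a member $B$, and $B\neq A$. This proves \eqref{eq:two}. In particular, $Z\subseteq R$.

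Let $C$ be the component of $G-Z$ that meets $R$, or $C=\emptyset$ if there is none. It avoids $S$ and $T$. We claim that \emph{every endogenous atom $H$ that meets $C$ contains $Z$}.

Suppose not; by symmetry, assume $B\not\subseteq H$. Let $P$ be a connected set that meets $S$ and $T$ and avoids $R$. It avoids $Z$ and meets $S$, so it avoids $C$. Hence it avoids $H\subseteq C\cup Z$. Choose $x\in A- S$, $y\in B- T$, and $y'\in B- H$. The following sets are connected by (F1), because $x,y\in R$ and $y'\in S$:
\[
\begin{array}{lll}
C\cup\{x\} & \text{meets $T$ and $H$,} & \text{and avoids $B$;}\\
C\cup\{y\} & \text{meets $B$ and $H$,} & \text{and avoids $T$;}\\
P\cup\{y'\} & \text{meets $B$ and $T$,} & \text{and avoids $H$.}
\end{array}
\]
So $B,T,H$ is a triad. Its hinge $Z'$ lies in $B\cup(T\cap H)\subseteq Z$. If some $z\in B$ were outside $Z'$, the connected set $C\cup\{z\}\cup P$ would make this triad live. Thus $B\subseteq Z'$, and $B$ is cut off in this triad. Now \eqref{eq:two} expresses $B$ as the union of an endogenous atom inside $B\cap T$ and one inside $B\cap H$. Both are proper subsets of $B$, which contradicts irreducibility. The claim follows.

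Finally, let the triad lie in $\cE$, and let $\cH$ consist of $R$ and the atoms of $\cE$ that meet $C$. Every $H\in\cH$ properly contains both $A$ and $B$. If $H\in M(K)$ for a connected $K$, then $K$ avoids $A\cup B=Z$ by minimality. Since $K$ meets $H$, we get $K\subseteq C$, and so $M(K)\subseteq\cH$. Therefore $\cH$ is a union of classes. It contains $R$ but not $S$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We use induction on the size of the given set $\cA$. A \emph{span} is the set of all atoms of $\cA$ that meet a given connected set. By (F1), the union of two intersecting spans is a span. If every span is $\emptyset$ or $\cA$, any order works. Otherwise let $Y$ be a maximal span other than $\cA$, and put $N=\cA- Y$. Both sets are nonempty.

Call a span \emph{crossing} if it meets both $Y$ and $N$. Its union with $Y$ is $\cA$ by maximality, so it contains $N$. Any two crossing spans $F,F'$ are nested. Otherwise an atom of $F- F'$, an atom of $F'- F$, and an atom of $N$ would form a triad, by means of $Y$, $F$, and $F'$. So $N$, the crossing spans, and $\cA$ form a chain
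\[
N=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_k=\cA .
\]
Define \emph{layers} $N_0=N$ and $N_i=P_i- P_{i-1}$. Order $N_0$ and $N_k$ by induction. For $0<i<k$, pick $n_i\in N_{i+1}$ and order $N_i\cup\{n_i\}$ by induction. As $P_i$ is a span, $N_i$ is consecutive in this order. After a reversal if needed, $n_i$ comes last, and we drop it. Concatenate the orders of $N_0,\dots,N_k$.

Spans inside one layer are consecutive by induction, and crossing spans are prefixes. Any other span $F$ has a first layer $N_i$ and a last layer $N_j$ with $0<i<j$. Then $F\cup P_i$ is a crossing span, so it equals $P_j$. Hence $F$ contains $N_{i+1},\dots,N_j$. In particular it contains $n_i$, so $F\cap N_i$ is a final segment of $N_i$. Thus $F$ is consecutive.
\end{proof}

For an order $g_1,\dots,g_m$ given by Lemma~\ref{lem:order}, let $L_j$ be the union of the components of $G-g_j$ that meet some $g_i$ with $i<j$. Then
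\begin{equation}\label{eq:sides}
g_i\subseteq L_j\cup g_j\ \text{ for } i\le j,\qquad g_i\cap L_j=\emptyset\ \text{ for } i\ge j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:easy}]
Since $q$ is fixed, we can list all witnesses in polynomial time. Call a witness \emph{bad} if it does not use $t$. For each witness $\omega$ that uses $t$, we find a smallest \emph{solution}: a set $\Gamma\subseteq D^{\mathrm n}$ that spares $\omega$ and hits all bad witnesses. The minimum over $\omega$ gives $\rho_t$, and $\rho_t=0$ if there is no solution at all.

\lead{Useful tuples} Let $\Delta(\theta)=\{x:\theta(x)\ne\omega(x)\}$. Call a tuple $\theta(g)$ of a witness $\theta$ \emph{useful} if $g\in M(\Delta(\theta))$. This depends only on $g$ and $g\cap\Delta(\theta)$, so it is a property of the tuple alone. No tuple of $\omega$ is useful.

If a solution contains $\theta(h)$, then $h$ meets $\Delta(\theta)$, so $h$ contains some $g\in M(\Delta(\theta))$. Every witness that uses $\theta(h)$ also uses $\theta(g)$, so we may exchange $\theta(h)$ for $\theta(g)$. Tuples used by no witness can be dropped. It therefore suffices to consider sets $\Gamma$ of useful tuples.

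\lead{Connected witnesses} Let $W$ be the set of bad witnesses $\theta$ for which $\Delta(\theta)$ is connected. A set of useful tuples that hits all of $W$ is a solution. Indeed, if $\theta$ is bad, some component $K$ of the subgraph induced by $\Delta(\theta)$ meets the atom of $t$. By (F3), the valuation equal to $\theta$ on $K$ and to $\omega$ elsewhere is a witness. It lies in $W$, and its useful tuples are tuples of $\theta$.

\lead{The network} If some $\theta\in W$ has no useful tuple, there is no solution for $\omega$. Otherwise, assign each $\theta\in W$ to the class that contains $M(\Delta(\theta))$. Order every class by Lemma~\ref{lem:order}. For each $\theta\in W$, with class $g_1,\dots,g_m$, add the directed path
\[
\text{source}\to\theta(g_1)\to\dots\to\theta(g_m)\to\text{target}
\]
to a network whose inner nodes are tuples. We claim that a set $\Gamma$ of useful tuples is a solution if and only if it separates the source from the target.

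If $\Gamma$ separates them, it hits all of $W$, so it is a solution. Conversely, let $\Gamma$ be a solution and take any path from the source to the target. Its inner nodes $s_1,\dots,s_m$ are tuples of the atoms $g_1,\dots,g_m$ of a single class. Let $\theta_j\in W$ be a witness that contributed the edge entering $s_j$; it is assigned to this class. Put $\sigma_1=\theta_1$, and let $\sigma_{j+1}$ equal $\sigma_j$ on $L_j$ and $\theta_{j+1}$ elsewhere. Inductively, $\sigma_j$ and $\theta_{j+1}$ both use $s_j$, so they agree on $g_j$. By (F3) and \eqref{eq:sides}, $\sigma_{j+1}$ is a witness that uses $s_1,\dots,s_{j+1}$.

Every tuple of $\sigma_m$ is a tuple of some $\theta_j$. Hence $\sigma_m$ is bad, and its useful tuples all belong to atoms of this class, so they are among $s_1,\dots,s_m$. Since $\Gamma$ hits $\sigma_m$, it meets the path. This proves the claim.

A smallest solution is therefore a minimum node cut, with capacity $1$ on useful tuples and $\infty$ elsewhere. Such a cut can be computed in polynomial time.
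\end{proof}

\section{Weak Linearity}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
(a) Assume that $q$ has no live triad. We show that it is weakly linear. Apply domination as long as possible. The atoms that stay endogenous have distinct variable sets and are inclusion-minimal among the original endogenous atoms. A triad of them would have an empty hinge in $q$ and be live, so there is none.

Atoms without variables can be placed last, and the components of $G$ can be treated one after another. So assume that $G$ is connected and that every atom has a variable. If no atom is endogenous, dissociate until every atom contains all variables. Otherwise, order the endogenous atoms as $g_1,\dots,g_m$ by Lemma~\ref{lem:order}. By \eqref{eq:sides}, the components that form $L_j$ avoid $g_{j+1}$, so $\emptyset=L_1\subseteq\dots\subseteq L_m$. Insert each exogenous atom $h$ in the gap after $g_j$, where $j$ is the largest index with $h\cap L_j=\emptyset$. By (F2) and \eqref{eq:sides}, all atoms before $g_j$ now lie in $L_j\cup g_j$, and all atoms after it avoid $L_j$. Hence
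\begin{equation}\label{eq:both}
\text{a variable that occurs on both sides of $g_j$ occurs in $g_j$.}
\end{equation}

Let \emph{block} $j$ run from $g_j$ to $g_{j+1}$ inclusive, or to the end if $j=m$. The atoms of a block are connected through shared variables. To see this, take a chain of atoms of $q$ that joins two of them. Replace every atom before the block by $g_j$ and every atom after it by $g_{j+1}$. By \eqref{eq:both}, successive atoms still share a variable.

So dissociations can give every exogenous atom all the variables of its block. By \eqref{eq:both}, the blocks containing a variable $x$ are consecutive, and each $g_j$ common to two of them contains $x$. After the dissociations, $x$ occupies exactly the atoms of these blocks, except possibly the first and the last atom. The query is now linear.

(b) Dissociation leaves the endogenous atoms unchanged and only adds edges to $G$, so it preserves triads. In a linear query, the atoms that meet a connected set are consecutive. The middle one of any three atoms thus meets every connected set that meets the other two, and there is no triad.
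\end{proof}

\end{document}
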